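# Beyond Balanced Coverage: Complexity and Approximability of Heterogeneous Block Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated fine-tuning with heterogeneous block activation, a server decides which of $M$ transformer blocks each of $N$ memory-limited clients updates. The convergence bounds of ZorBA depend on this decision through one quantity $\Lambda$, which ZorBA seeks to minimize by first making the least popular block as popular as possible. We determine how well $\Lambda$ can be minimized. We first show that the balancing rule is not optimal: it can lose a factor of more than $M/4$, and this order is tight. When budgets are small and clients are numerous, the optimum is asymptotically $M^2$ divided by the sum of the squared budgets, and it is approached by separating clients according to budget. We then prove that minimizing $\Lambda$ with a prescribed number of blocks per client is strongly NP-hard, and has no fully polynomial-time approximation scheme unless P = NP. Finally, we give a polynomial-time approximation scheme. It also applies when budgets are upper bounds, and it approximates the whole Pareto front between $\Lambda$ and total memory.

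## I. Introduction

Federated fine-tuning of large language models is limited by the video random-access memory (VRAM) of the clients. One remedy is to let each client update only some blocks and to average each block over the clients that update it. The server must then decide which clients share which blocks.

The usual answer is to cover the model evenly. Zhou *et al.* [2] bound the convergence of heterogeneous federated learning through the minimum number of clients that hold a parameter. FedPLT [3] gives each sub-layer about the same number of clients. Meng, Tang, and Wong [1] derived a finer criterion for their zeroth-order framework ZorBA. Each client is charged the inverse square of the popularity of its least popular block, and their convergence bounds increase with the total charge $\Lambda$. They state that minimizing $\Lambda$ is equivalent to a lexicographic rule whose first step maximizes the minimum popularity [1, Theorem 3]. They also describe their multi-objective formulation as NP-hard, without a reduction. We know of no hardness proof or approximation guarantee for $\Lambda$.

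The closest combinatorial work concerns line sums of binary matrices. With prescribed column sums, the sum of a common function of the row sums can be minimized in polynomial time [4] (see also [5]). Objectives ordered by majorization can be handled greedily [6]. Line sum optimization is NP-hard when the input supplies a separate function for each line [7]. These results do not apply here. The cost function in $\Lambda$ is fixed, and $\Lambda$ is not determined by the line sums.

We therefore ask: *How well can a server minimize $\Lambda$ in polynomial time, and is even coverage the right way to do it?* Our contributions are as follows.

- We show that the equivalence stated in [1, Theorem 3] fails. On some instances, every matrix that maximizes the minimum popularity loses a factor of more than $M/4$. We prove an upper bound of the same order.
- We prove a square law for the optimal value. We also show that forcing clients to use their entire budgets costs a factor of less than two, and that two is the best constant.
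- We prove that problem $\mathcal P_2$ of [1], which prescribes the VRAM usage of each client, is strongly NP-hard. This holds although the blocks are identical and an instance is only a list of budgets.
- We give a polynomial-time approximation scheme (PTAS) for prescribed budgets, for budgets that are upper bounds, and for the Pareto front.

Section II states the model. Section III analyzes the optimal value and the balancing rule. Section IV presents the hardness result and the PTAS. Section V gives exact numerical comparisons, and Section VI concludes. The full reduction is in the Appendix.

*Notations:* Calligraphic letters denote sets and problems, and boldface letters denote matrices and vectors. Since the output is an $M\times N$ matrix, polynomial time means polynomial in $M$ and $N$.

## II. Block Activation Model

**Activation Matrices:** Let $\mathcal M=\{1,\dots,M\}$ be the blocks and $\mathcal N=\{1,\dots,N\}$ the clients, with $M,N\ge2$. Under $\mathbf A\in\{0,1\}^{M\times N}$, client $n$ activates the set $\mathcal S_n=\{m:a_{m,n}=1\}$. As in [1], the popularity of block $m$, the least popularity of client $n$, and the objective are

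$$
c_m=\sum_{n\in\mathcal N}a_{m,n},\qquad \underline c_n=\min_{m\in\mathcal S_n}c_m,\qquad \Lambda(\mathbf A)=\sum_{n\in\mathcal N}\frac1{\underline c_n^{\,2}}.
$$

In intermediate steps we allow $\mathcal S_n=\varnothing$, in which case $\underline c_n=\infty$.

**VRAM Budgets:** In [1], the VRAM usage of client $n$ is an increasing affine function of $|\mathcal S_n|$. We therefore describe the clients by integer budgets $M\ge\lambda_1\ge\dots\ge\lambda_N\ge1$. Let

$$
U=\sum_n\lambda_n,\qquad Z=\sum_n\lambda_n^2,
$$

and assume $U\ge M$. We study two problems:

$$
\begin{aligned}
\mathcal P_=:&\quad \text{minimize }\Lambda(\mathbf A)\ \text{ subject to } c_m\ge1,\ \ |\mathcal S_n|=\lambda_n,\\
\mathcal P_\le:&\quad \text{minimize }\Lambda(\mathbf A)\ \text{ subject to } c_m\ge1,\ \ 1\le|\mathcal S_n|\le\lambda_n.
\end{aligned}
$$

The first is problem $\mathcal P_2$ of [1]. The second uses the budget constraint of the greedy stage of [1]. Their optimal values satisfy $\Lambda^\star_\le\le\Lambda^\star_=$.

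**Cyclic Assignment:** We often use McNaughton's wrap-around rule [8]. Place $x$ blocks on a circle and let clients with budgets at most $x$ take consecutive arcs, one after another. The resulting popularities differ by at most one.

**Remark 1.** *The quantity $\Lambda$ is exactly the worst-case noise gain of block-wise averaging. Suppose that the clients have independent zero-mean gradient errors $\boldsymbol\zeta_n$ with $\mathbb E\|\boldsymbol\zeta_n\|^2\le\sigma^2$. The aggregated error has second moment $\sum_n\sum_{m\in\mathcal S_n}\mathbb E\|\boldsymbol\zeta_{m,n}\|^2/c_m^2\le\sigma^2\Lambda(\mathbf A)$. Equality holds when each client has variance $\sigma^2$ concentrated on its least popular block.*

## III. Theoretical Analysis of Block Activation

Activating more blocks can increase $\Lambda$ [1, Observation 3]. We first show that unused budget can always be spent at a small cost.

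**Lemma 1.** (Completion) *Let $\mathbf A$ satisfy $|\mathcal S_n|\le\lambda_n$ and $c_m\ge\gamma$ for all $n,m$, where $\gamma$ is a positive integer. One can add activations in polynomial time to obtain a matrix $\mathbf A'$ that is feasible for $\mathcal P_=$ and satisfies $\Lambda(\mathbf A')<\Lambda(\mathbf A)+1/\gamma$.*

*Proof.* Order the blocks by nonincreasing popularity in $\mathbf A$. Each client adds its earliest missing blocks until its budget is met. If $\underline c'_n<\underline c_n$, then client $n$ has added a block that comes after all its old blocks. Hence $\mathcal S'_n$ is an initial segment of the order.

For an integer $v\ge\gamma$, let $\mathcal N_v=\{n:\underline c'_n\le v<\underline c_n\}$. If this set is nonempty, the sets $\mathcal S'_n$ of its members are nested, and the smallest contains a block $m$ with $c'_m\le v$. All members activate $m$ in $\mathbf A'$. None does so in $\mathbf A$, since $c_m\le v$. Thus $|\mathcal N_v|\le v-\gamma$, and

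$$
\Lambda(\mathbf A')-\Lambda(\mathbf A)\le\sum_{v\ge\gamma}(v-\gamma)\Big(\frac1{v^2}-\frac1{(v+1)^2}\Big)=\sum_{v>\gamma}\frac1{v^2}<\frac1\gamma .\qquad\blacksquare
$$

**Theorem 1.** (Cost of using the entire budget) *Every instance satisfies $\Lambda^\star_=<2\Lambda^\star_\le$. The constant $2$ cannot be reduced.*

*Proof.* Let $\gamma$ be the minimum popularity in an optimal solution of $\mathcal P_\le$. The $\gamma$ clients on a least popular block give $\Lambda^\star_\le\ge1/\gamma$. Lemma 1 now gives the inequality.

For tightness, let $J=\gamma^2$ and $M=2^J$. Take $\gamma$ clients with budget $M$, and $J$ clients with budgets $2^{J-1},\dots,2,1$. Each budget exceeds the sum of all strictly smaller budgets. In $\mathcal P_=$, each client therefore has a block that no smaller client activates, so

$$
\Lambda^\star_=\ge\frac1\gamma+\sum_{j=1}^J\frac1{(\gamma+j)^2}.
$$

In $\mathcal P_\le$, the $J$ small clients can all use one common block, so $\Lambda^\star_\le\le1/\gamma+1/\gamma^2$. The ratio tends to $2$ as $\gamma\to\infty$. $\blacksquare$

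Next we estimate the optimal value.

**Theorem 2.** (Square law) *Every instance satisfies $\Lambda^\star_\le\ge M^2/Z$. Let $\delta=\sqrt{\lambda_1/M}$ and $\rho=M\lambda_1/Z$. If $\rho<1/3$, one can construct in polynomial time a matrix feasible for $\mathcal P_=$ with*

$$
\Lambda(\mathbf A)\le\frac{(1+2\delta)^4}{(1-3\rho)^2}\cdot\frac{M^2}{Z}.
$$

*Proof.* The lower bound follows from the Cauchy–Schwarz inequality:

$$
M=\sum_n\sum_{m\in\mathcal S_n}\frac1{c_m}\le\sum_n\frac{\lambda_n}{\underline c_n}\le\sqrt{Z\,\Lambda(\mathbf A)}.
$$

For the upper bound, divide the clients into tiers. Tier $i$ starts at the largest remaining budget $\beta_i$ and contains all remaining budgets above $\beta_i/(1+\delta)$. Then $\sum_i\beta_i\le\lambda_1(1+\delta)/\delta\le2\delta M$. Let $U_i$ be the total budget of tier $i$, and put

$$
\kappa=\frac{Z}{(1+2\delta)M},\qquad \ell_i=\Big\lfloor\frac{\kappa}{\beta_i}\Big\rfloor\ge\frac{(1-3\rho)\kappa}{\beta_i}>0.
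$$

The inequality uses $\lambda_1/\kappa\le3\rho$.

Give tier $i$ its own $x_i=\lfloor U_i/\ell_i\rfloor$ blocks if this number is at least $\beta_i$, and set $x_i=0$ otherwise. Cyclic assignment gives these blocks popularity at least $\ell_i$. In both cases $x_i\ge U_i/\ell_i-\beta_i$, so

$$
\sum_ix_i\ge\sum_i\frac{U_i\beta_i}{\kappa}-2\delta M\ge\frac Z\kappa-2\delta M=M.
$$

Keep any $M$ of the blocks. The resulting matrix has cost at most $(1+\delta)^2Z/((1-3\rho)\kappa)^2$. Lemma 1 completes it at an extra cost of at most $1/\ell_1\le\delta^2M/((1-3\rho)\kappa)$. Substituting $\kappa$ and using $(1+\delta)^2+\delta^2\le(1+2\delta)^2$ gives the claim. $\blacksquare$

Thus both optimal values are $\Theta(M^2/Z)$ when $\rho\le1/4$, and both are $(1+o(1))M^2/Z$ as $\delta,\rho\to0$. In view of Remark 1, the effective number of clients is then $\sum_n(\lambda_n/M)^2$.

Call a feasible matrix *balanced* if it maximizes $\min_mc_m=\min_n\underline c_n$. Cyclic assignment shows that this maximum is $\gamma^\star=\lfloor U/M\rfloor$. The lexicographic algorithm of [1] returns a balanced matrix, however its second stage is solved.

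**Theorem 3.** (Loss of balanced matrices) *In either problem, with optimal value $\Lambda^\star$, every balanced matrix satisfies*

$$
\frac{\Lambda(\mathbf A)}{\Lambda^\star}\le\frac{(M+1)^2}{4M}\Big(1+\frac1{\gamma^\star}\Big)^2.
$$

*For every $M$, there are instances with arbitrarily large $\gamma^\star$ on which every balanced matrix has ratio greater than $M/4$.*

*Proof.* Summing $(\lambda_n-1)(M-\lambda_n)\ge0$ gives $Z+MN\le(M+1)U$. Hence $4MNZ\le(M+1)^2U^2$. Combine this with $\Lambda(\mathbf A)\le N/(\gamma^\star)^2$, $\Lambda^\star\ge M^2/Z$, and $U<(\gamma^\star+1)M$ to obtain the upper bound.

For the lower bound, take $k$ clients with budget $M$ and $kM$ clients with budget $1$. In a balanced matrix all popularities equal $2k$, so $\Lambda=(M+1)/(4k)$. If the small clients instead all activate the same block, then

$$
\Lambda=\frac1k\Big(1+\frac{M}{(M+1)^2}\Big)<\frac{M+1}{kM}.\qquad\blacksquare
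$$

**Remark 2.** *For $M=4$ and budgets $(4,1,1,1,1)$, the two values are $5/4$ and $29/25$, which contradicts [1, Theorem 3]. The argument there uses majorization. Majorization compares vectors with equal sums, whereas $\sum_n\underline c_n$ varies with $\mathbf A$.*

The loss is not confined to extreme budgets. If $M$ divides $U$, every balanced matrix has $\Lambda=NM^2/U^2$. As $\delta,\rho\to0$, its ratio to the optimum is $(1+o(1))NZ/U^2$. The factor $NZ/U^2$ is one plus the squared coefficient of variation of the budgets.

## IV. Problem Complexity and Approximation Scheme

### A. Problem Complexity

**Theorem 4.** (Strong NP-hardness) *Problem $\mathcal P_=$ is NP-hard even when $M$ and the budgets are written in unary. It remains NP-hard to approximate within a factor of $1+N^{-2}$. Hence it has no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.*

*Sketch of proof.* We reduce from exact cover by 3-sets. After the blocks are sorted by popularity, the budgets force a good solution to be almost nested. Each triple creates a group of clients with two options of almost equal cost. Under the second option, these clients activate some less popular blocks, and must therefore skip some of the most popular ones. The numbers of skipped blocks encode the elements of the triple. The most popular blocks reach their best popularities exactly when the triples taking the second option form an exact cover. The complete proof is in the Appendix.

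### B. Approximation Scheme

We treat both problems together. Let $\underline\lambda_n=\lambda_n$ for $\mathcal P_=$ and $\underline\lambda_n=1$ for $\mathcal P_\le$. We also allow an integer cap $V$ on the total number of activations, which is equivalent to a cap on total VRAM. The constraints are

$$
c_m\ge1,\qquad \underline\lambda_n\le|\mathcal S_n|\le\lambda_n,\qquad \sum_n|\mathcal S_n|\le V.\tag{1}
$$

The next lemma lets us give the more popular blocks to the clients with smaller budgets.

**Lemma 2.** (Sorting) *Let $\mathbf A$ satisfy (1), and let $\ell_1\le\dots\le\ell_N$ be its least popularities in sorted order. Some matrix $\mathbf A'$ satisfying (1) has $\underline c'_n\ge\ell_n$ for all $n$.*

*Proof.* Permute the columns so that $|\mathcal S_1|\ge\dots\ge|\mathcal S_N|$. This preserves (1). Label each client with its least popularity. We maintain the property that each of a client's blocks has popularity at least its label.

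Suppose that $i<j$ and client $i$ has the larger label. Move $|\mathcal S_i|-|\mathcal S_j|$ blocks of $\mathcal S_i\setminus\mathcal S_j$ from client $i$ to client $j$. Then exchange the sets and labels of the two clients. All popularities and column sums are unchanged, and the property still holds. The number of inversions among the labels decreases, so repetition sorts them. $\blacksquare$

The scheme enumerates coarse profiles and solves a linear program for each. The idea of enumerating profiles over logarithmically many geometric classes in polynomial time is used, for example, by Chekuri and Khanna [9].

**Popularity classes:** Fix an integer $k\ge2$. Let $b_1=1$ and $b_{j+1}=\min\{N,\lceil(1+1/k)b_j\rceil\}$, stopping at $b_K=N$. Then $K=O(k\log N)$. Rounding an integer in $[1,N]$ up or down to this grid changes it by a factor of at most $1+1/k$. Put $b_{K+1}=\infty$. The variable $x_j$ will count the blocks of class $j$, whose intended popularity is $b_j$.

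**Profiles:** A profile has two parts.

1. A sequence $0=r_0\le r_1\le\dots\le r_K=N$ with entries in $\{0,b_1,\dots,b_K\}$. Class $j$ is *available* to the clients $1,\dots,r_j$.
2. A condition on each $x_j$. If $b_j<k$, the condition fixes $x_j$ to a value in $\{0,\dots,M\}$. Otherwise, it either fixes $x_j$ to a value in $\{0,\dots,k-1\}$ or requires $x_j\ge k$.

There are at most $4^K(M+1)^k(k+1)^K=M^{O(k)}N^{O(k\log k)}$ profiles. The nominal cost of a profile is

$$
C(\mathbf r)=\sum_{j=1}^K\frac{r_j-r_{j-1}}{b_j^2}=\sum_{j=1}^Kr_j\big(b_j^{-2}-b_{j+1}^{-2}\big).\tag{2}
$$

Let $y_{j,n}$ represent the number of class-$j$ blocks activated by client $n$. A profile is *feasible* if its conditions and the following system have a common real solution:

$$
\begin{gathered}
\sum_jx_j=M,\qquad 0\le y_{j,n}\le x_j,\qquad y_{j,n}=0\ \text{ for } n>r_j,\\
\sum_ny_{j,n}\ge b_jx_j,\qquad \underline\lambda_n\le\sum_jy_{j,n}\le\lambda_n,\qquad \sum_{j,n}y_{j,n}\le V.
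\end{gathered}\tag{3}
$$

**Algorithm 1** Approximation scheme for block activation

1. Find a feasible profile of least nominal cost, and a solution $(\mathbf x,\mathbf y)$ for it.
2. Create $x'_j=\lfloor\sum_{i\ge j}x_i\rfloor-\lfloor\sum_{i>j}x_i\rfloor$ blocks of class $j$.
3. For each block $m$ of class $j$, set $\tilde a_{m,n}=y_{j,n}/\max\{x_j,x'_j\}$.
4. If column $n$ has sum below $\underline\lambda_n$, raise its entries on available blocks, keeping them at most $1$, until the sum is $\underline\lambda_n$.
5. Output a binary matrix that satisfies (1), uses only available pairs, and has $c_m\ge\lfloor\sum_n\tilde a_{m,n}\rfloor$ for all $m$.

**Theorem 5.** (PTAS) *Suppose that (1) is feasible, and let $\Lambda^\star$ be the minimum of $\Lambda$ under (1). For $0<\varepsilon\le1$ and $k=1+\lceil14/\varepsilon\rceil$, Algorithm 1 returns a matrix satisfying (1) with $\Lambda\le(1+\varepsilon)\Lambda^\star$. Its running time is $M^{O(k)}N^{O(k\log k)}$.*

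*Proof.* We first find a cheap feasible profile. Apply Lemma 2 to an optimal matrix, so that $\sum_n\ell_n^{-2}=\Lambda^\star$. Put block $m$ in class $j$ if $b_j\le c_m<b_{j+1}$, and let $x_j$ and $y_{j,n}$ be the actual counts. Let $r_j^\star=|\{n:\ell_n<b_{j+1}\}|$. A client $n$ that activates a class-$j$ block has $\ell_n<b_{j+1}$, so $n\le r_j^\star$.

Round each nonzero $r_j^\star$ up to a grid value $r_j$. With the conditions that the counts $x_j$ satisfy, this gives a feasible profile. The two expressions in (2) show that

$$
C(\mathbf r)\le(1+1/k)\,C(\mathbf r^\star)\le(1+1/k)^3\Lambda^\star .
$$

Now consider the profile chosen in Step 1. Step 2 creates exactly $M$ blocks. It gives $|x'_j-x_j|<1$, with $x'_j=x_j$ whenever $x_j$ is an integer. After Step 3, all entries lie in $[0,1]$, and column $n$ has sum at most $\sum_jy_{j,n}$.

The classes available to client $n$ form a final segment of $1,\dots,K$. The number of blocks available to it is therefore $\lfloor\sum_{j:r_j\ge n}x_j\rfloor$, which is at least $\underline\lambda_n$ by (3). Thus Step 4 is possible. Afterwards, column $n$ has sum in $[\underline\lambda_n,\sum_jy_{j,n}]$, so the total is at most $V$.

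Consider a row of class $j$. If the profile fixes $x_j$, the row sum is at least $b_j$. Otherwise $x_j\ge k$ and $b_j\ge k$, and the floor of the row sum is at least

$$
\Big\lfloor\frac{kb_j}{k+1}\Big\rfloor\ge\frac{kb_j-k}{k+1}\ge\frac{k-1}{k+1}\,b_j>0.
$$

Step 5 is a network flow problem with integer lower and upper bounds, and $\tilde{\mathbf A}$ is a fractional solution. An integral solution therefore exists and can be found in polynomial time [10].

In the output, a client with $r_{j-1}<n\le r_j$ uses only classes $j,\dots,K$. Hence $\underline c_n\ge\frac{k-1}{k+1}b_j$, and

$$
\Lambda\le\Big(\frac{k+1}{k-1}\Big)^2\Big(1+\frac1k\Big)^3\Lambda^\star\le e^{7/(k-1)}\Lambda^\star\le(1+\varepsilon)\Lambda^\star .
$$

The running time follows from the number of profiles. $\blacksquare$

Running Algorithm 1 for each $V\le U\le MN$ gives the following.

**Corollary 1.** (Pareto front) *For fixed $\varepsilon>0$, one can compute in polynomial time a list of matrices feasible for $\mathcal P_\le$ with the following property. For every feasible $\mathbf A$, some listed matrix uses no more total VRAM than $\mathbf A$ and has objective at most $(1+\varepsilon)\Lambda(\mathbf A)$.*

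## V. Performance Evaluation

Table I compares values of $\Lambda$ for the block counts used in [1], namely $12$ for OPT-125M and $24$ for OPT-1.3B. The entries come from exact calculations, not from training experiments. In each row $M$ divides $U$, so the lexicographic algorithm gives $NM^2/U^2$.

**Table I.** Balanced and unbalanced block activation.

| $M$ | Budgets | Balanced | Unbalanced | Lower bound $M^2/Z$ |
|---|---|---|---|---|
| 12 | 4 clients with 12, and 48 with 1 | 0.813 | 0.268 | 0.231 |
| 24 | 2 clients with 24, and 48 with 1 | 3.125 | 0.519 | 0.480 |
| 12 | 7 clients with 6, and 45 with 2 | 0.430 | 0.333 | 0.333 |
| 24 | 6 clients with 12, and 32 with 3 | 0.776 | 0.500 | 0.500 |

The first two rows use the construction in Theorem 3. In the last two, the large clients are assigned cyclically to $7$ and $18$ blocks, respectively, and the small clients cyclically to the remaining blocks. These two matrices meet the lower bound and are therefore optimal.

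## VI. Conclusion

Minimizing $\Lambda$ with prescribed budgets is strongly NP-hard and admits a PTAS. Even coverage can lose a factor linear in the number of blocks. When budgets are small and clients are numerous, it is asymptotically optimal to give each client blocks whose popularity is inversely proportional to its budget.

Our reduction uses the equality constraints. For $\mathcal P_\le$ we obtain a PTAS, but its exact complexity remains open. Our results concern the worst-case criterion $\Lambda$, and we have not measured their effect on test accuracy.

## References

[1] C. Meng, M. Tang, and V. W. S. Wong, "ZorBA: Zeroth-order federated fine-tuning of LLMs with heterogeneous block activation," arXiv:2603.04436, Mar. 2026.

[2] H. Zhou, T. Lan, G. Venkataramani, and W. Ding, "Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction," in *Proc. NeurIPS*, 2023.

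[3] A. Dabaja and R. El-Azouzi, "FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training," arXiv:2605.02337, May 2026.

[4] S. Onn, "On line sum optimization," arXiv:2012.02617, Dec. 2020.

[5] M. Koutecký and S. Onn, "Uniform and monotone line sum optimization," arXiv:2011.09932, Nov. 2020.

[6] Y. Mo, W. Chen, K. You, and L. Qiu, "Optimal (0,1)-matrix completion with majorization ordered objectives," arXiv:2209.04373, Sep. 2022.

[7] "Line sum optimization is hard," arXiv:2612.26553, Dec. 2026.

[8] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, pp. 1–12, 1959.

[9] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM J. Comput.*, vol. 35, no. 3, pp. 713–728, 2005.

[10] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

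[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*. W. H. Freeman, 1979.

## Appendix: Proof of Theorem 4

An instance of exact cover by 3-sets consists of $I$ three-element subsets of $\{1,\dots,B\}$, where $B=3q$. Deciding whether $q$ of these triples partition the ground set is NP-complete [11]. Let $d_k$ be the number of triples containing $k$. We may assume $d_k\ge1$ for all $k$.

Let $s=(B+I)^{C_0}$, where $C_0$ is a sufficiently large absolute integer constant. Put

$$
D=s^2,\qquad R=s^3,\qquad\theta=s^{-1/2}.
$$

Throughout the proof, $O(\cdot)$ hides factors bounded by a fixed polynomial in $B+I$, independent of $C_0$. We write $o(1)$ for $O(s^{-1/4})$ and $o(D)$ for $O(s^{-1/4}D)$.

### A. Construction

Let $Y=2B$ and $X=qY+2I$. Define

$$
h_i=\sum_{k=i}^B\frac1{2k^2}\quad(1\le i\le B),\qquad h_0=qY+\frac1X\sum_{k=1}^B\frac{d_k-1}{2k}.
$$

Then $h_i<1$ for $i\ge1$. Since $\sum_kd_k=3I$, we also have $X-h_0\ge1$.

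Divide the block positions into consecutive segments $g=0,1,\dots$. Segment $g$ has first position $t_g$, length $x_g$, and a parameter $\alpha_g$, as follows.

| Segment | $x_g$ | $\alpha_g$ |
|---|---|---|
| base | $s$ | $0$ |
| gate | $X$ | $Y/2$ |
| donor | $Y$ | $X/2$ |
| wall | $2X$ | $0$ |
| readout $i$ | $1$ | $-h_i$ |
| drain | $X$ | $-h_0$ |

The base comes first. Each triple then contributes a *gadget*, consisting of a gate, a donor, and a wall in this order. Next come the readouts $B,B-1,\dots,1$, and finally the drain. Let $M$ be the total length. Only $O(1)$ positions lie outside the base.

Segment $g$ owns $N_g$ clients. Set $N_0=R_0=z_0=R$. For $g\ge1$, set

$$
z_g=R_{g-1}+(x_g+\alpha_g)D,\qquad N_g=\big\lceil x_gD(z_g/R)^3\big\rceil,\qquad R_g=R_{g-1}+N_g.
$$

If $N_{g'}\le2x_{g'}D$ for $1\le g'<g$, then $R\le z_g\le R+O(D)$ uniformly in $g$, and hence $(z_g/R)^3=1+O(1/s)$. By induction, for all $g\ge1$,

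$$
N_g=x_gD+O(s),\qquad z_g=R_g+\alpha_gD+O(s).\tag{4}
$$

In particular, the number of clients is $N=R+O(D)\le5R/4$.

In the donor of a triple $T$, give *mark* $k$ to $\lfloor D/(2k^2)\rfloor$ clients for each $k\in T$. These groups are disjoint and contain fewer than $D$ clients in total. All other clients have mark $0$. A client $n$ of segment $g$ with mark $k$ receives

$$
p_n=t_g+k,\qquad\lambda_n=M-p_n+1.
$$

Up to sorting the clients, this defines an instance of $\mathcal P_=$ of polynomial size in unary. The $R$ base clients have budget $M$, so every popularity lies in $[R,N]$.

### B. Rescaled Objective

Let $f(c)=R^3/(2c^2)$. Then $-1\le f'\le-1/2$ on $[R,5R/4]$. Put $F_g(c)=N_gf(c)+Dx_gc$ and

$$
E(\mathbf A)=\frac2{3s^3}\Big(\sum_nf(\underline c_n)+D\sum_mc_m-\sum_gF_g(z_g)\Big).
$$

Since $\sum_mc_m=U$, the value $E(\mathbf A)$ equals $s^6\Lambda(\mathbf A)/3$ plus a rational constant computable in polynomial time.

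We use the identity

$$
\frac{z^3}{2c^2}+c-\frac{3z}2=\frac{(c-z)^2(2c+z)}{2c^2}.
$$

Let $c\in[R,N]$ and $u=(c-R_g)/D$. For $g\ge1$, the ceiling in $N_g$ changes $F_g(c)-F_g(z_g)$ by $O(D)$. Together with (4), the identity gives

$$
\frac{2}{3s^3}\big(F_g(c)-F_g(z_g)\big)=x_g(u-\alpha_g)^2+O(1/s).\tag{5}
$$

For $g=0$, the identity shows that the left side is at least $u^2$, and it vanishes at $c=R$.

For a given matrix, let $\ell_g$ be the minimum popularity in segment $g$, and put $u_g=(\ell_g-R_g)/D=O(1)$. By (4),

$$
\Delta_g:=\frac{\ell_{g+1}-\ell_g}{D}=u_{g+1}-u_g+x_{g+1}+O(1/s).\tag{6}
$$

Suppose that each gadget is declared *open* or *closed*. The *nominal value* of $u_g$ is $Y$ for an open gate, $\alpha_g$ for a readout or the drain, and $0$ otherwise. The nominal values have two properties.

**(N1)** They give $\sum_{g\ge1}x_g(u_g-\alpha_g)^2=E_0$, where $E_0=IXY(X+Y)/4$, whichever gadgets are open.

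**(N2)** The quantity $u_{g+1}-u_g+x_{g+1}$ is zero between an open gate and its donor, and is at least $1/2$ at every other boundary. In particular, it equals $1-1/(2i^2)$ on entering readout $i$, and $X-h_0+h_1$ on entering the drain.

The *window* of a client of segment $g$ is $\{t_g,\dots,M\}$, extended to include the preceding gate if $g$ is an open donor. A *hole* of a client is a position in its window that it does not activate.

### C. An Exact Cover Gives $E\le E_0+\theta/2$

Open the gadgets of the triples in the cover. Each client activates its window, with two exceptions.

- A client of an open donor with mark $k\ge0$ skips the drain and readouts $1,\dots,k$.
- A client of a closed donor with mark $k$ skips $k$ drain positions. These holes are assigned cyclically over all such clients, which is possible since $k\le X$.

Every budget is met exactly. Readout $i$ has $h_iD+O(1)$ holes. Each drain position has $h_0D+O(s)$ holes, and these counts differ by at most one. There are no other holes.

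Thus every $u_g$ is within $O(1/s)$ of its nominal value, and $\ell_0=R$. Popularity is constant on each segment other than the drain, and an open gate has exactly the popularity of its donor. By (6) and (N2), the $\ell_g$ are nondecreasing. Each client of segment $g$ therefore has $\underline c_n\ge\ell_g$, and

$$
\sum_nf(\underline c_n)+D\sum_mc_m\le\sum_gF_g(\ell_g)+DX.
$$

By (5) and (N1), $E\le E_0+O(1/s)\le E_0+\theta/2$.

### D. A Matrix with $E\le E_0+\theta$ Gives an Exact Cover

Relabel the blocks so that $c_1\le\dots\le c_M$. Then $\ell_g=c_{t_g}$ and $\Delta_g\ge0$.

**Step 1: A lower bound on $E$.** Client $n$ activates $M-p_n+1$ blocks, so $\underline c_n\le c_{p_n}$. Define the sums of nonnegative terms

$$
P_1=\sum_n(c_{p_n}-\underline c_n),\qquad P_2=\sum_g\ \sum_{m\text{ in segment }g}(c_m-\ell_g).
$$

The bounds on $f'$ give $\sum_nf(\underline c_n)\ge\sum_nf(c_{p_n})+P_1/2$.

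A client of segment $g$ with mark $0$ has $f(c_{p_n})=f(\ell_g)$. A client with a positive mark has $f(c_{p_n})\ge f(\ell_g)-(c_{t_g+B}-\ell_g)$. Each donor has fewer than $D$ such clients, and has $B\ge3$ positions of popularity at least $c_{t_g+B}$. Hence $\sum_nf(c_{p_n})\ge\sum_gN_gf(\ell_g)-DP_2/2$.

Using $\sum_mc_m=\sum_gx_g\ell_g+P_2$ and (5), we obtain

$$
E\ge u_0^2+\sum_{g\ge1}x_g(u_g-\alpha_g)^2+\frac{P_1+DP_2}{3s^3}-O(1/s).\tag{7}
$$

Since $E\le E_0+\theta=O(1)$, it follows that $P_1=O(s^3)$ and $P_2=O(s)$.

**Step 2: Two alternatives at each boundary.** A client *crosses* boundary $g$ if it belongs to a segment after $g$ and activates a position in segment $g$ or earlier. Such a client contributes at least $D\Delta_g-P_2$ to $P_1$. If $\Delta_g\ge\theta$, this contribution is at least $s^{3/2}/2$, so only $O(s^{3/2})=O(\theta D)$ clients cross. Also, $\ell_g$ is at most $R_g$ plus the number of crossing clients. Each boundary is therefore of one of two types.

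- *Flat:* $\Delta_g<\theta$. Then $u_g=u_{g+1}+x_{g+1}+O(\theta)$ by (6).
- *Rising:* $\Delta_g\ge\theta$. Then $O(\theta D)$ clients cross, and $u_g\le O(\theta)$.

**Step 3: Each gadget is open or closed.** Write $u,v,w$ for the values of $u_g$ at the gate, donor, and wall of one gadget. Its contribution to the sum in (7), minus $XY(X+Y)/4$, is

$$
e=Xu(u-Y)+Yv(v-X)+2Xw^2.
$$

There are three cases.

(a) The boundary after the donor is flat. Then $v-X/2-w=3X/2+O(\theta)$. Since $X\ge Y$,

$$
e\ge Y\big((v-X/2)^2+w^2\big)-\tfrac12X^2Y\ge\tfrac58X^2Y-O(\theta)>1.
$$

(b) The boundaries after the gate and the donor are both rising. Then $u,v\le O(\theta)$, so

$$
e\ge Xu^2+Yv^2+2Xw^2-O(\theta).
$$

(c) The boundary after the gate is flat and the next is rising. Then $u=v+Y+O(\theta)$, so

$$
e=(X+Y)v^2+2Xw^2+O(\theta).
$$

In every case $e\ge-O(\theta)$. By (7), the sum of these quantities and of the square terms for the base, readouts, and drain is at most $O(\theta)$. Hence case (a) never occurs. Moreover, these square terms and the squares in (b) and (c) are all $O(\theta)$.

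Declare a gadget closed in case (b) and open in case (c). Every $u_g$ is then within $o(1)$ of its nominal value.

**Step 4: Locating the holes.** By (6) and (N2), every boundary is rising except those between open gates and their donors. Thus only $o(D)$ clients activate a position outside their windows.

A position in segment $g$ lies in $R_g$ windows, or in $R_{g+1}$ windows if $g$ is an open gate. Its popularity is $R_g+u_gD+O(s)$. Subtracting shows that the number of holes is

- $o(D)$ at each gadget position;
- $h_iD+o(D)$ at readout $i$;
- $h_0D+o(D)$ at each drain position.

The base has no holes, since its clients have budget $M$.

Discard the $o(D)$ clients that leave their windows or have a hole in a gadget. The counts above remain valid. Each remaining client with mark $k$ has exactly $X+k$ holes if it belongs to an open donor, and exactly $k$ holes otherwise. All these holes lie in the readouts and the drain.

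**Step 5: Reading off the cover.** Let $\omega$ be the number of open gadgets. Counting holes by clients and by positions, and dividing by $D$, gives

$$
\omega XY+\sum_{k=1}^B\frac{d_k}{2k}=Xh_0+\sum_{i=1}^Bh_i+o(1)=qXY+\sum_{k=1}^B\frac{d_k}{2k}+o(1).
$$

Hence $\omega=q$.

Give weight $2i-1$ to each hole at readout $i$. The total weight is

$$
D\sum_{i=1}^B(2i-1)h_i+o(D)=\frac{BD}2+o(D).\tag{8}
$$

A remaining client with mark $k\ge1$ in an open donor has at least $k$ readout holes, because the drain has only $X$ positions. Its weight is therefore at least $k^2$, with equality only if its readout holes are exactly $1,\dots,k$. These lower bounds sum to $3q\cdot D/2+o(D)$, which matches (8).

All weights are integers. Hence all but $o(D)$ of these clients attain equality, and only $o(D)$ other clients have a readout hole. Let $\mu_k$ be the number of open gadgets whose triple contains $k$. Counting the holes at readout $i$ now gives

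$$
h_i=\sum_{k=i}^B\frac{\mu_k}{2k^2}+o(1),\qquad 1\le i\le B.
$$

Successive differences yield $\mu_k=1+o(1)$, so $\mu_k=1$ for every $k$. The triples of the open gadgets form an exact cover.

### E. The Gap

By Parts C and D, the minimum of $E$ is at most $E_0+\theta/2$ if an exact cover exists, and exceeds $E_0+\theta$ otherwise. This proves strong NP-hardness.

Every feasible matrix has $\Lambda\le N/R^2\le2s^{-3}$. A relative error of $N^{-2}\le s^{-6}$ in $\Lambda$ therefore changes $E$ by less than $s^{-3}<\theta/2$. Such an approximation still distinguishes the two cases. This completes the proof of Theorem 4. $\blacksquare$
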